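# Bit-Optimal Differentiable Finite-State Transducers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Differentiable Finite-State Transducer (DFST) updates its hidden state by one input-indexed matrix–vector product. Papazov, D'Angelo, and Flammarion proved that dimension $d$ suffices to emulate any $d$-state grid agent at finite precision, and left the minimum dimension open. For a fixed alphabet and floating-point numbers with $p$-bit significands, we reduce the dimension to $O(1+\sqrt{d\log d/p})$ whenever $p\le d^{1-\varepsilon}$ or $p\ge d^{1+\varepsilon}$. This is optimal up to a constant factor for formats with $O(p)$ bits per number. Between the two ranges we lose only a polylogarithmic factor. In particular, binary32 arithmetic needs dimension $\Theta(\sqrt{d\log d})$, and at high precision **a dimension independent of $d$ suffices**. For Softmax DFSTs in fixed-point arithmetic of logarithmic precision, we reach the optimal dimension $\Theta(\sqrt d)$ with strictly positive, almost uniform transition probabilities. All emulations are exact for unbounded time. The savings come from rounding: in exact real arithmetic, some agents require dimension $d-1$.

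## 1 Introduction

How large must a recurrent network be to follow a finite automaton? One neuron per state and symbol is enough (Minsky, 1967), and threshold activations reduce the number to about the square root of the state count (Horne and Hush, 1993; Indyk, 1995).

Linear recurrences have no activation with which to compress their state. The recent general constructions for them still spend one coordinate per state (Papazov et al., 2026; Zubić et al., 2026). In particular, the DFST-Grid Universality theorem of Papazov et al. (2026, Theorem 2.5) emulates a $d$-state grid agent in three ways:

- by a DFST of dimension $d$ at finite precision;
- by a Softmax DFST of dimension $d+1$ in exact arithmetic, with vanishing margins;
- by a Softmax DFST of dimension $d$ in rounded arithmetic, provided that the softmax returns exact one-hot vectors.

This paper shows that finite precision permits far smaller controllers in the same architectures. Two properties of rounding are responsible.

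**Floating-Point Rounding Addresses Memory.** Adding and then subtracting a large number truncates a stored weight at a position determined by that number. One hidden coordinate can therefore point to any of about $p/2$ digits of a weight.

**Fixed-Point Rounding Compares.** A rounded product jumps when the hidden coordinate crosses a threshold determined by the weight. Each entry of a stochastic matrix can therefore hold its own threshold.

**Main Contributions.**

1. **An Optimal Trade-Off between Dimension and Precision.** We replace dimension $d$ by $O(\sqrt{d\log d/p})$ for all $p\le d^{1-\varepsilon}$. In a fixed format, the parameter count falls from $\Theta(d^2)$ to $\Theta(d\log d)$.
2. **Emulation in Constant Dimension.** For $p\ge d^{1+\varepsilon}$, the dimension depends only on the alphabet and on $\varepsilon$.
3. **Softmax Emulation without Saturation.** Dimension $O(\sqrt d)$ and $O(\log d)$ fractional bits suffice, with no stored probability equal to zero.
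4. **Matching Lower Bounds.** Standard counting and shattering arguments show that these dimensions are optimal and that exact arithmetic cannot attain them.

**Remark.** The results concern worst-case representation as $d$ grows. The constants are large powers of the alphabet size, so the constructions do not shrink the small experts trained by Papazov et al. They use the step-by-step recurrence of closed-loop execution, and we make no claim about parallel scans or gradient training.

**Paper Organization.** Section 2 defines the models, Section 3 presents the emulation theorems, and Section 4 states the lower bounds. The appendix contains the related work and all proofs.

## 2 Preliminaries

Logarithms have base two, $[n]=\{1,\dots,n\}$, and $\mathbf 1\{\cdot\}$ denotes an indicator.

### 2.1 Agents and Controllers

We use the models of Papazov et al. (2026). The alphabet $\Sigma$ has $k\ge2$ symbols, including a blank $\lambda$. The motions are $\mathcal M=\{\mathtt L,\mathtt R,\mathtt U,\mathtt D,\mathtt S\}$.

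**Definition 2.1 (Grid Agent).** A grid agent has a set $Q$ of $d\ge2$ states, an initial state $q_0$, a halting state, and maps $\delta:Q\times\Sigma\to Q$ and $\gamma:Q\times\Sigma\to\Sigma\times\mathcal M$. It starts at the origin of a grid $\mathbb Z^2$ with finitely many nonblank cells. On reading $x$ in state $q$, it writes and moves according to $\gamma(q,x)$ and enters $\delta(q,x)$. Motion $\mathtt S$ leads to the halting state. We extend $\delta$ to words as usual.

**Definition 2.2 (DFST and Softmax DFST).** A DFST of dimension $D$ has an initial vector $h_0\in\mathbb R^D$ and, for each $x\in\Sigma$, matrices $A[x]\in\mathbb R^{D\times D}$, $B[x]\in\mathbb R^{k\times D}$, and $C[x]\in\mathbb R^{5\times D}$. On reading $x_t$, it computes

$$h_t=A[x_t]h_{t-1},\qquad \hat s_t=B[x_t]h_{t-1},\qquad \hat m_t=C[x_t]h_{t-1}.$$

It writes $\arg\max\hat s_t$ and moves by $\arg\max\hat m_t$, breaking ties by a fixed order. In a Softmax DFST, $h_0$ and every matrix column are softmax images of finite logits.

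A controller *emulates* an agent if both produce the same action sequence from every initial grid. Our upper bounds give agreement on every word in $\Sigma^*$. Our lower bounds assume agreement only on grid executions.

### 2.2 Arithmetic

**Definition 2.3 (Floating-Point Arithmetic).** A format of precision $p\ge2$ is a set

$$\mathbb F=\{m2^e:\ m,e\in\mathbb Z,\ |m|<2^p,\ e_-\le e\le e_+\},\qquad e_-\le0,\quad e_+\ge3p.$$

The map $\mathrm{fl}$ rounds to a nearest element of $\mathbb F$, with any fixed tie rule. All parameters lie in $\mathbb F$. An inner product adds its terms one at a time, in any order, to an accumulator that starts at zero and is rounded after each addition. Each product may be rounded first or fused with the addition.

This includes bfloat16, binary32, and binary64. The exponent condition excludes binary16.

**Definition 2.4 (Fixed-Point Arithmetic).** With $f$ fractional bits, each stored probability and each product is rounded to a nearest multiple of $2^{-f}$, with any fixed tie rule. Additions are exact.

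## 3 Results and Discussion

### 3.1 Trading Dimension for Precision

**Theorem 3.1 (Bit-Optimal Universality).** Fix $k\ge2$ and $0<\varepsilon<1$. There is a constant $C_1$ with the following property. In every floating-point arithmetic of precision $p$, every $d$-state grid agent over $k$ symbols is emulated by a DFST of dimension

- **(a)** $D\le C_1\sqrt{d\log d/p}$, if $p\le d^{1-\varepsilon}$;
- **(b)** $D\le C_1$, if $p\ge d^{1+\varepsilon}$;
- **(c)** $D\le C_1(\log d)^{C_1}\big(1+\sqrt{d\log d/p}\big)$, for every $p$.

The parameters are integers. At every step, both score vectors equal the one-hot encodings of the agent's action.

The controllers thus have zero squared prediction loss on every trajectory. Appendix C gives the proof.

**Tables inside Weights.** For (a) and (c), we pack the transition table into the digits of the weights. A shallow circuit of rounded linear operations retrieves one entry. Pipelining hides the depth, so the controller still performs one update per symbol.

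**Addresses on a Logarithmic Scale.** In constant dimension, an address must be assembled over many steps with the same few weights. Appending a bit to an address $v$ roughly doubles it, whereas multiplying a pointer by a fixed weight only translates its position. We therefore place address $v$ at a position proportional to $\log v$. Doubling becomes a translation, and a truncation corrects the last digits. Two such pointers suffice for (b): one answers queries while the other is being assembled.

### 3.2 Almost Uniform Softmax Controllers

**Theorem 3.2 (Softmax Universality without Saturation).** Fix $k\ge2$. There is a constant $C_2$ such that every $d$-state grid agent over $k$ symbols has a dimension $D\le C_2\sqrt d$ with the following property. In every fixed-point arithmetic with $f\ge3\log D$, a $D$-dimensional Softmax DFST emulates the agent. All its stored probabilities are positive, and

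$$\Big|A[x]_{ij}-\frac1D\Big|\le\frac1{2D^2}\qquad\text{for all }x,i,j.$$

Hence $\frac32\log d+O_k(1)$ fractional bits suffice. In exact arithmetic, these matrices would shrink the $\ell_1$ distance between two probability vectors by a factor of at least $2D$ per step. Under rounding, they retain the agent's state indefinitely, and the correct action wins by exactly $2^{-f}$ at every step. Appendix D gives the proof.

## 4 Optimality

The number of bits in a transition table limits any compression.

**Proposition 4.1 (Storage Bound).** Let $d\ge3$. Fix a deterministic arithmetic in which each stored entry of $A,B,C,h_0$ comes from a set of at most $2^b$ values, where $b\ge1$. If every $d$-state grid agent over $k$ symbols is emulated in dimension at most $D$, then

$$k(k+7)\,b\,D^2\ \ge\ (k-1)(d-1)\log(d-1).$$

**Corollary 4.2 (Worst-Case Dimension).** Fix $k$ and $\varepsilon$. In floating-point formats with $O(p)$ bits per number, the least dimension that suffices for all $d$-state agents is

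$$\Theta\Big(1+\sqrt{d\log d/p}\Big)\qquad\text{if }p\le d^{1-\varepsilon}\text{ or }p\ge d^{1+\varepsilon}.$$

For Softmax DFSTs with $3\log(C_2\sqrt d)\le f=O(\log d)$, it is $\Theta(\sqrt d)$.

Without rounding, the one-hot construction is optimal to within one coordinate.

**Proposition 4.3 (Necessity of Rounding).** For $k,d\ge3$, some $d$-state grid agent over $k$ symbols requires dimension at least $d-1$ of every DFST or Softmax DFST in exact real arithmetic.

Appendix E proves both propositions. The corollary combines Proposition 4.1 with Theorems 3.1 and 3.2.

## 5 Conclusion

As floating-point precision increases, the worst-case dimension falls from $\Theta(\sqrt{d\log d})$ to a constant, although it is linear in exact arithmetic. We leave open whether the polylogarithmic loss near $p=d$ is necessary. We also leave open the minimum dimension for an individual agent.

## Organization of the Appendix

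- **Appendix A** discusses earlier results and the origins of our tools.
- **Appendix B** turns shallow circuits into controllers that read one symbol per step.
- **Appendix C** develops floating-point table lookup and proves Theorem 3.1.
- **Appendix D** stores thresholds in stochastic matrices and proves Theorem 3.2.
- **Appendix E** proves the lower bounds.

## A Related Work

**Linear Controllers.** The closest result is the universality theorem of Papazov et al. (2026), whose Appendix B.3 raises the question of minimum dimension and its dependence on precision. Zubić et al. (2026, Lemma 12) give the same one-hot bound for selective state-space models. To our knowledge, no sublinear bound covering all automata was known for a single linear recurrence with a linear readout.

| Setting, with fixed alphabet | Papazov et al. | This paper |
|---|---|---|
| DFST, binary32 | $d$ | $\Theta(\sqrt{d\log d})$ |
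| DFST, $O(p)$-bit floats, $p\le d^{1-\varepsilon}$ | $d$ | $\Theta(\sqrt{d\log d/p})$ |
| DFST, $p\ge d^{1+\varepsilon}$ | $d$ | $\Theta(1)$ |
| Softmax DFST, logarithmic fixed-point precision | $d$, one-hot columns | $\Theta(\sqrt d)$, positive columns |

**Threshold Networks.** Alon et al. (1991) simulate automata with $O(d^{3/4})$ threshold neurons. Horne and Hush (1993) and Indyk (1995) reach $O(\sqrt d)$, and Horne and Hush obtain $O(\sqrt{d\log d})$ with weights $\pm1$. These constructions use several nonlinear layers or time steps per symbol. From this literature we take the encoding of states by pairs, the recognition of permutations by comparisons, and the counting argument. Splitting a truth table into rows and columns is classical; see Dančík (1996).

**Computing with Rounding.** The computational power of rounding is well established. Baier et al. (2020) prove hardness of reachability for rounded linear systems. Lefaucheux et al. (2022) simulate counter machines through floating-point absorption, and our Mask operation is a version of their filter. Floating-point networks with identity activation can represent arbitrary functions on suitable domains (see Park et al., 2026). Petty et al. (2026) use rounding to recognize $(aa)^*$ with a linear recurrence whose eigenvalues are nonnegative. Our contribution is the optimal dimension.

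**Borrowed Techniques.** Truncation by adding and subtracting a large number, and the isolation of a leading power of two, come from numerical analysis (Dekker, 1971; Rump et al., 2008). Replicating a bit by multiplication is a standard word operation (Fredman and Willard, 1993). Lemma B.1 is a form of look-ahead pipelining (Lin and Messerschmitt, 1991). Passing on a checkpoint state a few bits at a time is in the spirit of Friedman (1966).

**Probabilistic Automata.** In exact arithmetic, positive stochastic matrices with an isolated cutpoint recognize only languages determined by a bounded suffix (Rabin, 1963). Theorem 3.2 shows that rounding removes this restriction. Proposition 4.3 applies the shattering argument found, for example, in Chen and Wu (2026, Lemma 4.2).

## B Running Circuits in Real Time

We use two types of units.

- A *linear unit* computes a floating-point inner product of its inputs with fixed weights.
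- A *counting unit* computes $\sum_{j\in J}\mathbf 1\{\nu_j\ge\theta_j\}$. Here $J$ is a set of input units, $\nu_j$ is the value of unit $j$, and each connection has its own integer threshold $\theta_j\ge1$.

Both types return zero when all inputs are zero. Linear units can copy any value, and counting units can copy bits.

A *circuit* is a sequence of layers of units of one type, each reading the preceding layer. Its *depth* is the number of layers after the input, and its *width* is the size of its largest layer. Values needed later are copied forward. In a *network*, all units update simultaneously from the previous values, and the connections may depend on the current symbol. A network of linear units is exactly a DFST recurrence.

Given an agent, add a state $\bot$ with arbitrary actions, with $\delta(\bot,\lambda)=\bot$, and with $\delta(\bot,x)=q_0$ for $x\ne\lambda$. The *action bits* of a state $q$ are the $k(k+5)$ bits that list, for each $x$, the one-hot write and the one-hot motion of $\gamma(q,x)$.

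A *coding* assigns to each of the $d+1$ states $q$ a set $\mathcal Z_q$ of vectors, called its *codes*. All codes have the same length and hold the action bits of their state in fixed coordinates. We require $\mathcal Z_\bot$ and $\mathcal Z_{q_0}$ to be nonempty. With counting units, codes must be bit vectors.

**Lemma B.1 (Pipelining).** Let $c\ge2$. Suppose that for each $w\in\Sigma^c$, a circuit $\Phi_w$ of depth $c-1$ and width at most $W$ maps $\mathcal Z_q$ into $\mathcal Z_{\delta(q,w)}$ for every $q$. Then a suitably initialized network of at most $ck^cW$ units of the same type holds, in a fixed group of units, a code of $\delta(q_0,x_1\cdots x_t)$ after reading any word $x_1\cdots x_t$.

*Proof.* The network has a group $Z$ for one code. For each $w\in\Sigma^c$ and $1\le j<c$, it also has a group $R_{w,j}$ for layer $j$ of $\Phi_w$. Put $R_{w,0}=Z$. On symbol $x$, the updates are as follows.

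- If $w_j=x$, then $R_{w,j}$ is computed from $R_{w,j-1}$ as in $\Phi_w$. Otherwise it has no incoming connections and becomes zero.
- The group $Z$ becomes the coordinatewise sum of the groups $R_{w,c-1}$ with $w_c=x$.

Write $q_t$ for the state at time $t$. We maintain two invariants.

1. The group $Z$ holds a code $z_t$ of $q_t$.
2. If $w_1\cdots w_j=x_{t-j+1}\cdots x_t$, then $R_{w,j}$ holds layer $j$ of an evaluation of $\Phi_w$ on $z_{t-j}$. Otherwise it holds zero.

To initialize, set $q_t=\bot$ and $x_t=\lambda$ for $t<0$, and let $x_0$ be nonblank. This fictitious past is a valid run ending in $q_0$. Choose codes $z_{1-c},\dots,z_0$ of its states, and let the invariants at $t=0$ define the initial values.

The first update rule preserves invariant 2, because zero inputs give zero outputs. In the second rule at time $t+1$, only $w=x_{t-c+2}\cdots x_{t+1}$ can contribute. The sum is therefore exact. It is an output of $\Phi_w$ on $z_{t-c+1}$, which is a code of $q_{t+1}$. ∎

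For linear units, let $B[x]$ and $C[x]$ copy from $Z$ the action bits for $x$. The resulting DFST emulates the agent with one-hot scores. To prove Theorem 3.1, it remains to construct the circuits $\Phi_w$.

## C Floating-Point Controllers

All units in this appendix are linear. Each code and each layer contains a unit of value one, which supplies constants. We repeatedly use a consequence of Definition 2.3: *a unit with at most two nonzero terms, both in $\mathbb F$, returns the rounding of their exact sum, whatever the order of accumulation.* In particular, one layer can negate a bit or use a one-hot vector to select from a list of constants.

### C.1 Tapes and Pointers

Put $n=\lfloor p/2\rfloor\ge p/3$. A *tape* is an integer

$$Y=\sum_{i=0}^{n-1}y_i4^i,\qquad y_i\in\{0,1\}.$$

Every tape satisfies $Y<2^p/3$ and so belongs to $\mathbb F$. A *pointer* is a tape of the form $4^a$.

**Lemma C.1 (Basic Operations).** Circuits of absolute constant depth with integer weights perform the following operations.

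- **Mask** maps a tape $Y$ and an integer $s\in\mathbb F\cap[0,2^{p+1}]$ to $Y\cdot\mathbf 1\{s=0\}$.
- **Read** maps a tape $Y$ and a pointer $4^a$ to the digit $y_a$.
- **Seek** maps a tape $Y$ and a pointer $4^a$ to $4^{a'}$, where $a'$ is the largest position at most $a$ with $y_{a'}=1$, provided that one exists.
- **Decode** maps $\ell$ bits to their one-hot encoding of length $2^\ell$.

The first three have width $O(1)$, and Decode has width $O(2^\ell)$.

*Proof.* **Mask.** Let $M=2^{2p}s$, which lies in $\mathbb F$. If $s\ge1$, the next element of $\mathbb F$ above $M$ is at distance at least $2^{p+1}$, so $\mathrm{fl}(M+Y)=M$. If $s=0$, then $\mathrm{fl}(M+Y)=Y$. A second layer subtracts $M$ exactly.

**Truncation.** Let $Z\in\mathbb F$ satisfy $4^a\le Z<\frac43 4^a$ with $0\le a\le n$, and put $M=2^{p-1}Z\in\mathbb F$. Then

$$2^{p-1}4^a\le M\le M+Y<\tfrac23\,2^p4^a+\tfrac13\,2^p\le2^p4^a.$$

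The elements of $\mathbb F$ in $[2^{p-1}4^a,2^p4^a]$ are exactly the multiples of $4^a$. Since $Y\bmod4^a<4^a/3$, we obtain

$$\mathrm{fl}(M+Y)-M=Y-(Y\bmod4^a).\tag{1}$$

The right side is a tape, so the subtraction is exact. One more exact subtraction gives $Y\bmod4^a$.

**Read.** Truncate with $Z=4^{a+1}$ and with $Z=4^a$. The difference of the results is $s=y_a4^a$. Mask the constant $1$ by $s$ and negate the resulting bit.

**Seek.** Compute $Y'=Y\bmod4^{a+1}$ in two separate units. We have $4^{a'}\le Y'<\frac434^{a'}$. Equation (1), with $Y'$ in the roles of both $Y$ and $Z$, returns $4^{a'}$.

**Decode.** Form the bits and their negations. For each pattern, one unit adds the $\ell$ literals that indicate a mismatch with it. The accumulator is an integer, never decreases, and stays zero exactly when all these literals are zero. It never exceeds $2^{p+1}$, since rounding is monotone and $\mathrm{fl}(2^{p+1}+1)=2^{p+1}$. Mask the constant $1$ by the result.

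No computed value exceeds $2^{3p+1}$ in magnitude, so there is no overflow. ∎

Two masks and an addition also let a bit choose between two tapes.

### C.2 Table Lookup

**Lemma C.2 (Packed Lookup).** There is an absolute constant $c_0$ with the following property. For integers $1\le L\le L'$ and $r\ge1$, every map $F:\{0,1\}^L\to\{0,1\}^{L'}$ has a circuit with integer weights, depth at most $c_0(1+\log r)$, and width

$$O\Big(\sqrt{2^LL'/p}+L'+r2^{L/r}\Big).$$

*Proof.* Put $\ell=\min\{L,\lfloor\log n\rfloor\}$ and $X=2^{L-\ell}$, so that $X\le\max\{1,6\cdot2^L/p\}$. Let $J$ be the largest power of two not exceeding $\max\{1,\sqrt{X/L'}\}$, and put $I=X/J$. Then

$$I+L'J\le3\sqrt{XL'}+L'.\tag{2}$$

Split the input bits into three numbers $0\le i<I$, $0\le j<J$, and $0\le g<2^\ell$.

**Selecting the Tapes.** Decode $i$ and $j$. For each output bit $o$ and each $j'<J$, use the one-hot encoding of $i$ to select the constant tape

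$$\sum_{g'<2^\ell}F_o(i,j',g')\,4^{g'}.$$

Mask out the tapes with $j'\ne j$ and sum over $j'$. Each sum has at most one nonzero term. This produces one tape per output bit, in constant depth and width $O(I+L'J)$.

**Building the Pointer.** Divide the $\ell$ bit positions of $g$ into at most $r$ intervals of length at most $\lceil L/r\rceil$. The *contribution* of an interval is the number obtained from $g$ by clearing all bits outside it. For each interval, decode its bits and select the pointer to its contribution. This takes constant depth and width $O(r2^{L/r})$.

Now consider two adjacent intervals, where the upper one starts at the bit of weight $G$. The lower contribution $g_1$ is less than $G$, and the upper contribution $g_2$ is a multiple of $G$. One exact multiplication by a constant produces the tape

$$Y=4^{g_1}\sum_{0\le u<2^\ell/G}4^{Gu}.$$

Its ones occupy the positions below $2^\ell$ that are congruent to $g_1$ modulo $G$. Applied to $Y$ and the pointer $4^{G-1}\cdot4^{g_2}$, Seek therefore returns $4^{g_1+g_2}$. Merging intervals in pairs yields $4^g$ after at most $\lceil\log r\rceil$ rounds of width $O(r)$. If $\ell=0$, the pointer is the constant $1$.

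Finally, Read each selected tape at $4^g$. Inequality (2) gives the stated width. ∎

*Proof of Theorem 3.1(a) and (c).* Name the states by $L=\lceil\log(d+1)\rceil$ bits. The code of a state consists of the constant $1$, its name, and its action bits. Put $L'=L+k(k+5)$ and $c=\lceil c_0(1+\log r)\rceil+1$.

For each $w\in\Sigma^c$, Lemma C.2 computes the code of $\delta(q,w)$ from the name of $q$. Pad the circuit to depth $c-1$ with copy layers. Since $2^L\le2d$, Lemma B.1 gives

$$D\le ck^c\cdot O_k\Big(\sqrt{d\log d/p}+\log d+rd^{1/r}\Big).$$

For (a), take $r=\lceil2/\varepsilon\rceil$. Then $c$ is constant and the last two terms are $O_\varepsilon(d^{\varepsilon/2})$, while $d^{\varepsilon/2}\le\sqrt{d/p}$.

For (c), take $r=\lceil\log d\rceil$. Then $d^{1/r}\le2$ and $c=O(1+\log\log d)$, so $ck^c$ is polylogarithmic in $d$. ∎

### C.3 Constant Dimension

**Lemma C.3 (A String in One Coordinate).** Let $\Lambda\ge1$ be an integer, put $N=2^{\Lambda+1}$, and suppose $n>N(\Lambda+1)$. The binary strings $\sigma$ of length at most $\Lambda$ can be assigned distinct pointers $\langle\sigma\rangle$ so that circuits of absolute constant depth with integer weights perform the following operations.

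- **Query**, for any fixed Boolean function $\varphi$ of strings, maps $\langle\sigma\rangle$ to $\varphi(\sigma)$ in width $O(1)$.
- **Append**, for any fixed $\ell\le\Lambda$, maps $\langle\sigma\rangle$ and the bits of $\tau\in\{0,1\}^\ell$ to $\langle\sigma\tau\rangle$ in width $O(2^\ell)$, provided that $|\sigma|+\ell\le\Lambda$.

*Proof.* Let $\mathrm{val}(\sigma)$ be the binary value of $\sigma$, and define

$$v(\sigma)=2^{|\sigma|+1}-\mathrm{val}(\sigma),\qquad a(u)=\lfloor N\log u\rfloor,\qquad\langle\sigma\rangle=4^{a(v(\sigma))}.$$

Since $2^{|\sigma|}<v(\sigma)\le2^{|\sigma|+1}$, the map $v$ is injective and takes values in $[N]$. The map $a$ is strictly increasing on $[N]$, because $N\log(1+1/u)\ge N/u\ge1$. Moreover, $a(N)=N(\Lambda+1)<n$. Thus the numbers $\langle\sigma\rangle$ are distinct pointers.

For Query, Read the constant tape $\sum_\sigma\varphi(\sigma)\langle\sigma\rangle$.

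For Append, observe that $v(\sigma\tau)=2^\ell v(\sigma)-\mathrm{val}(\tau)$. Hence $v(\sigma\tau)$ is the largest element of

$$U_\tau=\{u\in[N]:u\equiv-\mathrm{val}(\tau)\pmod{2^\ell}\}$$

that does not exceed $2^\ell v(\sigma)$. We have $2^\ell v(\sigma)\le N$ and $a(2^\ell u)=a(u)+\ell N$. One exact multiplication therefore gives the pointer

$$4^{\ell N}\langle\sigma\rangle=4^{a(2^\ell v(\sigma))}.$$

Decode $\tau$ and select the constant tape $\sum_{u\in U_\tau}4^{a(u)}$. Since $a$ is strictly increasing, Seek on this tape and this pointer returns $\langle\sigma\tau\rangle$. ∎

*Proof of Theorem 3.1(b).* The circuits below consist of four stages of absolute constant depth. Fix an absolute constant $c$ that exceeds their total depth. Call the words in $\Sigma^c$ *blocks*, and put

$$\ell_0=\lceil c\log k\rceil,\qquad\ell_1=\lceil4\ell_0/\varepsilon\rceil,\qquad m=\lceil\log(d+1)/\ell_1\rceil,\qquad\Lambda=m(\ell_1+2\ell_0).$$

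Identify each block with a distinct string of $\ell_0$ bits. Name each state $u$ by $m$ pieces $u[1],\dots,u[m]$ of $\ell_1$ bits each.

We have $\Lambda\le(1+\varepsilon/2)\log(d+1)+\ell_1+2\ell_0$, so

$$2^{\Lambda+1}(\Lambda+1)=O_{k,\varepsilon}\big(d^{1+\varepsilon/2}\log d\big).$$

Since $n\ge d^{1+\varepsilon}/3$, Lemma C.3 applies once $d$ exceeds a constant depending on $k$ and $\varepsilon$. For smaller $d$, the one-hot controller $A[x]e_q=e_{\delta(q,x)}$ already has constant dimension.

**The Coding.** Take a state $u$, an integer $0\le j<m$, and blocks $w_1,\dots,w_{m+j}$. Put $u'=\delta(u,w_1\cdots w_m)$ and form the strings

$$\begin{aligned}
\sigma&=u[1]\,w_1\cdots u[m]\,w_m\;w_{m+1}\cdots w_{m+j},\\
\sigma'&=u'[1]\,w_{m+1}\cdots u'[j]\,w_{m+j}.
\end{aligned}\tag{3}$$

Let $q=\delta(u,w_1\cdots w_{m+j})$. The vector consisting of $1$, $\langle\sigma\rangle$, $\langle\sigma'\rangle$, and the action bits of $q$ is a code of $q$.

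The string $\sigma$ determines $j$, $u$, and the blocks, and hence also $u'$ and $q$. To obtain codes of $\bot$ and $q_0$, take $u=\bot$ and $j=0$, with $w_1\cdots w_m$ equal to $\lambda^{cm}$ or to $\lambda^{cm-1}x$ for a nonblank $x$.

**The Circuit.** For a block $w$, the circuit $\Phi_w$ runs four stages.

1. By parallel queries on $\sigma$, obtain the bits of $u'[j+1]$ and the bit $\mathbf 1\{j+1=m\}$.
2. By two parallel appends, obtain the pointers of $\sigma w$ and of $\sigma''=\sigma'\,u'[j+1]\,w$. Both strings have length at most $\Lambda$.
3. If $j+1<m$, select the pair $(\sigma w,\sigma'')$. Otherwise select the pair consisting of $\sigma''$ and the empty string.
4. By parallel queries on the first selected string, obtain the action bits of the state that it determines.

If $j+1<m$, the new pair has form (3) with the same $u$, with $j+1$ in place of $j$, and with last block $w$. If $j+1=m$, it has form (3) with $u'$ in place of $u$, with $j=0$, and with blocks $w_{m+1},\dots,w_{2m-1},w$. In both cases the output is a code of $\delta(q,w)$.

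The width is $W=O(2^{\ell_0+\ell_1}+k^2)$. After padding to depth $c-1$, Lemma B.1 gives dimension at most $ck^cW$, which depends only on $k$ and $\varepsilon$. ∎

## D Softmax Controllers

We first emulate the agent with $O_k(\sqrt d)$ counting units. We then realize these units by almost uniform stochastic matrices. In this appendix, $n=\lceil\sqrt{d+1}\rceil\ge2$.

### D.1 Lookup with Counting Units

**Lemma D.1 (Interval Tests).** Let $E_{ij}\subseteq[n]$ be intervals, possibly empty, for $i,j\in[n]$. A counting circuit of depth $6$ and width $O(n)$ maps the one-hot encodings of $u,v\in[n]$ to the bits $\mathbf 1\{v\in E_{uj}\}$ for $j\in[n]$.

*Proof.* Write $E_{ij}=[\alpha_{ij},\beta_{ij}]$ with $\alpha_{ij}\ge1$ and $\beta_{ij}\le n$, where $\alpha_{ij}>\beta_{ij}$ for an empty interval.

Layer 1 sums input bits to obtain $\mathbf 1\{u\ge i\}$, $\mathbf 1\{u\le i\}$, $\mathbf 1\{v\ge i\}$, and $\mathbf 1\{v\le i\}$ for all $i\in[n]$.

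Layer 2 sums the bits for $u$ to obtain $n$ units of value $u$ and $n$ units of value $n+1-u$. It also copies the bits for $v$.

In layer 3, fix $i$. Apply threshold $i$ to the $n$ units of value $u$, and threshold $n+1-i$ to the $n$ units of value $n+1-u$. Together these contribute $n+n\mathbf 1\{u=i\}$. Adding either family of bits for $v$ gives two units with values

$$P_i=n+n\mathbf 1\{u=i\}+v,\qquad P_i'=n+n\mathbf 1\{u=i\}+(n+1-v).$$

Both values are at most $2n$ when $i\ne u$. Layer 4 can therefore compute, for each $j$,

$$\sum_i\mathbf 1\{P_i\ge2n+\alpha_{ij}\}=\mathbf 1\{v\ge\alpha_{uj}\},\qquad\sum_i\mathbf 1\{P_i'\ge3n+1-\beta_{ij}\}=\mathbf 1\{v\le\beta_{uj}\}.$$

Layer 5 adds these two bits, and layer 6 applies threshold $2$. ∎

**Lemma D.2 (Sorted Lookup).** For every $F:[n]^2\to[n]$, a counting circuit of depth $12$ and width $O(n)$ maps the one-hot encodings of $u$ and $v$ to that of $F(u,v)$.

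*Proof.* For each $i$, choose a permutation $\pi_i$ of $[n]$ such that $z\mapsto F(i,\pi_i(z))$ is nondecreasing. Lemma D.1 with $E_{ij}=\{\pi_i(j)\}$ produces the one-hot encoding of $z=\pi_u^{-1}(v)$. The sets $E'_{ij}=\{z':F(i,\pi_i(z'))=j\}$ are also intervals. A second application, to $u$ and $z$, produces the one-hot encoding of $F(u,v)$. ∎

Identify the $d+1$ states with distinct pairs in $[n]^2$. The code of a state consists of the one-hot encodings of its two coordinates and its action bits. Fix $w\in\Sigma^{13}$. Each coordinate of $\delta(q,w)$ is a function of the pair $q$ with values in $[n]$. So is each action bit of $\delta(q,w)$, after adding one.

Parallel copies of Lemma D.2 thus give a circuit $\Phi_w$ of depth $12$ and width $O(k^2n)$. Lemma B.1 yields a counting network with $S=O(k^{15}\sqrt d)$ units that always holds the current action bits.

### D.2 Proof of Theorem 3.2

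All values in this network, including the initial ones, lie in $\{0,\dots,S\}$. We may delete any connection with threshold greater than $S$. Let $D$ be the least power of two with $D\ge8S$, and put

$$\eta=2^{-f},\qquad N=2^f/D\ge D^2,\qquad K=N/D.$$

Then $N$ and $K$ are integers, and $\eta=1/(ND)$. Coordinates $1,\dots,S$ represent the units. Call the remaining coordinates *idle*. We maintain

$$h_j=(N+\nu_j)\eta,\qquad\nu_j\in\mathbb Z,\quad|\nu_j|\le S,\tag{4}$$

where $\nu_j$ is the value of unit $j$ for $j\le S$.

**Initial State.** The initial values of the units sum to at most $S^2$. Give the idle coordinates integer values $\nu_j\in[-S,0]$ that make the total zero. Then $h_0$ is a positive probability vector.

**Transitions.** For each symbol $x$, put $A[x]_{ij}=(N+a_{ij})\eta$, with integers $a_{ij}$ chosen as follows.

- If unit $i$ reads unit $j$ with threshold $\theta$ on symbol $x$, set $a_{ij}=D/2-\theta$.
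- Set the other $a_{ij}$ with $i\le S$ to zero.
- In the idle rows, choose $a_{ij}\in[-D/8,0]$ so that each column of $(a_{ij})$ sums to zero.

The last step is possible because $(D-S)D/8\ge SD/2$. The columns of $A[x]$ are positive and sum to one. Moreover, $|A[x]_{ij}-1/D|\le D\eta/2\le1/(2D^2)$.

Abbreviate $a=a_{ij}$ and $\nu=\nu_j$. Before rounding, the product in units of $\eta$ is

$$\frac{A[x]_{ij}h_j}{\eta}=K+\frac{a+\nu+\xi}{D},\qquad\xi=\frac{a\nu}{N},\quad|\xi|\le\frac1{16}.$$

If there is no connection from $j$ to $i$, then $|a+\nu+\xi|\le D/4+1/16<D/2$. The product rounds to $K\eta$.

If there is a connection with threshold $\theta$, then $a>0$, $\nu\ge0$, and

$$a+\nu+\xi=D/2+(\nu-\theta)+\xi.$$

For $\nu\le\theta-1$, this lies in $(0,D/2)$, and the product rounds to $K\eta$. For $\nu\ge\theta\ge1$, we have $\xi>0$. The expression then lies in $(D/2,D)$, and the product rounds to $(K+1)\eta$.

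Since $DK=N$, the sum of row $i$ is $(N+\nu_i')\eta$, where $\nu_i'$ counts the incoming connections whose thresholds are met. This is the new value of unit $i$, and it is zero for an idle coordinate. Thus (4) is preserved.

**Readouts.** Fix $x$ and a readout with $\kappa\in\{k,5\}$ outcomes, and note that $\kappa\le S$. Each outcome $o$ has a unit $j(o)$ that holds its action bit for $x$. In column $j(o)$, put $1-(\kappa-1)\eta$ in row $o$ and $\eta$ in the other rows. Give all remaining columns zero logits. Their stored entries are positive and equal, so they add the same amount to every score.

By (4), $\kappa h_j\le2S/D\le1/4$. The products in column $j(o)$ therefore round to $h_{j(o)}$ in row $o$ and to zero elsewhere. Hence the score of $o$ equals a common term plus $\eta\,\nu_{j(o)}$. The prescribed outcome wins by exactly $\eta$.

Finally, $h_0$ and the columns that we specified by their entries are positive probability vectors whose entries are multiples of $\eta$. Their natural logarithms are finite logits, and storing the resulting softmax values changes nothing. Since $D<16S=O_k(\sqrt d)$, the theorem follows. ∎

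## E Lower Bounds

Both proofs use agents with $n=d-1$ working states and an unreachable halting state. These agents always move right. They therefore read any word placed to the right of the origin, starting at the origin, followed by blanks.

### E.1 Proof of Proposition 4.1

Let the working states be $\mathbb Z_n$, with $q_0=0$. On a blank, the agent moves from $q$ to $q+1$. It writes a fixed nonblank symbol if $q=0$ and a blank otherwise. On a nonblank symbol $x$, it writes a blank and enters $g_x(q)$, where $g_x:\mathbb Z_n\to\mathbb Z_n$ is arbitrary.

After reading $\lambda^qx$, the agent writes exactly $(-g_x(q))\bmod n$ blanks before its next nonblank symbol. Its behavior thus determines every $g_x$. The $n^{(k-1)n}$ resulting agents require distinct controllers.

A controller of dimension $D$ has $P=kD(D+k+5)+D$ stored entries. There are at most $2^{bP+1}$ controllers of dimension at most $D$. Since $k\ge2$,

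$$(k-1)n\log n\le bP+1\le k(k+7)\,bD^2.\qquad∎$$

### E.2 Proof of Proposition 4.3

Let the working states be $[n]$. Let three symbols act as the cycle $(1\,2\cdots n)$, the transposition $(1\,2)$, and a map whose image has size $n-1$. It is classical that these generate all maps $[n]\to[n]$ under composition. Any further symbols act as the identity.

Choose distinct symbols $s,s'$ such that $s$ precedes $s'$ in the tie order. The agent writes $s$ in state $1$ and $s'$ in every other working state.

Suppose that a DFST of dimension less than $n$ emulates this agent in exact arithmetic. For each $q\in[n]$, choose a word leading to $q$, and let $h^{(q)}$ be the resulting hidden vector. There is a relation $\sum_q\alpha_qh^{(q)}=0$ in which some $\alpha_q$ is positive. Choose a word $w$ that sends the states with $\alpha_q>0$ to state $2$ and all other working states to state $1$.

Starting from a hidden vector $h$, read $w$ and then a blank. Let $\psi(h)$ be the score of $s$ minus the score of $s'$ at that last step. The function $\psi$ is linear. Correctness forces $\psi(h^{(q)})<0$ when $\alpha_q>0$, and $\psi(h^{(q)})\ge0$ otherwise. Consequently,

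$$0=\psi\Big(\sum_q\alpha_qh^{(q)}\Big)=\sum_q\alpha_q\,\psi(h^{(q)})<0,$$

a contradiction. Every Softmax DFST is a DFST, so the bound applies to both families. ∎
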